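\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\alph{enumi})}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\Om}{\Omega}
\newcommand{\bOm}{\overline\Omega}
\newcommand{\ep}{\varepsilon}
\newcommand{\Aad}{\mathfrak A_{ad}}
\newcommand{\II}{\mathbb I}

\title{Coefficient control for regional and fractional $p$-Laplace equations: A short proof of convergence of the regularized problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}\quad
Antil and Warma introduced a two-parameter regularization of a coefficient control problem for the regional fractional $p$-Laplacian, with $p\ge2$ and $\frac12<s<1$, on a bounded Lipschitz set. We give a short proof of their theorem that regularized optimal pairs converge, along subsequences, to optimal pairs. The controls have bounded variation and give rise to uniformly positive, bounded kernels. The main step is one application of Fatou's lemma, which also yields the existence of optimal controls. A separate argument gives strong convergence of the states in $W_0^{s,2}$ for $p>2$, a case which the original proof does not reach. The results extend to the fractional $p$-Laplacian with $0<s<1$.

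\medskip
\noindent\textbf{AMS subject classification}\quad 35R11, 49J20, 49J45.

\section{Introduction}

Fix a bounded open set $\Om\subset\RR^N$ with Lipschitz boundary, exponents $p\in[2,\infty)$ and $s\in(\frac12,1)$, and data $f,\xi\in L^2(\Om)$. Antil and Warma \cite{AW} studied the \textbf{optimal control problem (OCP)} of minimizing
\begin{equation}\label{cost}
\II(\kappa,u):=\frac12\int_\Om|u-\xi|^2\,dx+\int_\Om|\nabla\kappa|
\end{equation}
over even coefficients $\kappa\in BV(\Om)$ with $\xi_1\le\kappa\le\xi_2$, where $u$ solves the \textbf{state equation}
\begin{equation}\label{state}
C_{N,p,s}\,\mathrm{P.V.}\int_\Om\kappa(x-y)\frac{|u(x)-u(y)|^{p-2}(u(x)-u(y))}{|x-y|^{N+sp}}\,dy+u(x)=f(x)\quad\text{in }\Om,
\end{equation}
with $u=0$ on $\partial\Om$. Here $C_{N,p,s}>0$ is a normalizing constant. Following the work of Casas, Kogut and Leugering \cite{CKL} on the local $p$-Laplacian, they replaced the nonlinearity by a nondegenerate one of linear growth, depending on $\ep>0$ and $n\in\NN$. Their main result \cite[Theorem 3.7]{AW} describes how solutions of this \textbf{regularized optimal control problem (ROCP)} approach solutions of the \textbf{OCP} as $(\ep,n)\to(0,\infty)$. The operator on $\RR^N$ is discussed in \cite[Section 7]{AW} and \cite{AW2}. All our comparisons refer to the arXiv version of \cite{AW}.

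The proof in \cite{AW} is built on weak convergence. It uses Minty's inequality, estimates in a quasi-norm, bounds for two measures of the level sets of the difference quotients, the removal of a union of exceptional sets, and the identification of several weak limits.

We need none of these steps. Almost everywhere convergence of the states implies almost everywhere convergence of their difference quotients. If the equation for the $k$-th state $u_k$ is tested with $u_k-\varphi$, the integrand has an integrable lower bound, and so Fatou's lemma applies. The resulting inequality shows that the limit has finite energy. Since it is affine in $\varphi$, it also shows that the limit solves the equation. Strong convergence then follows from the energy identity and dominated convergence. Beyond integration theory, we quote only textbook facts on compactness, density and traces.

This gives convergence of the states in $W_0^{t,2}(\Om)$ for $\frac12<t<s$, and for $t=s$ if $p=2$, which is the range proved in \cite{AW}. The wording of \cite[Theorem 3.7]{AW} also allows $t=s$ with $p>2$, but the required bound is left open in \cite[Remarks 5.6 and 6.2]{AW}. We prove this case separately. Remarks \ref{rem-kernel} and \ref{rem-typo} record the conventions needed to make the problem meaningful and correct a misprint in the original statement.

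Several ideas are borrowed. Compactness of the solutions alone is used to pass to the limit in nonlinear nonlocal equations by Kuusi, Mingione and Sire \cite{KMS1}. The argument closest to ours is that of Bellido and Evgrafov \cite{BE}, who combine pointwise convergence of difference quotients with Fatou's lemma, for energy minimizers with a fixed nonlinearity. Applying Fatou's lemma to a tested equation is familiar from the theory of entropy solutions. The comparison of costs in Section \ref{s:conv} is the standard one, also used in \cite{AW}. The case $t=s$ rests on a self-improvement of differentiability, a phenomenon established in \cite{KMS2}; see also \cite{ABES,LS,MS}. We need it up to the boundary and uniformly in $(\ep,n)$, and we prove it directly by a variant of Widman's hole-filling device, together with a Hardy-type estimate in the spirit of Dyda \cite{Dy}.

Section \ref{s:prelim} fixes the notation and Section \ref{s:main} states the results. Sections \ref{s:exist} and \ref{s:conv} contain the whole proof in the range treated in \cite{AW}. Section \ref{s:end} adds the case $t=s$, $p>2$, and Section \ref{s:full} treats the fractional $p$-Laplacian.

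\section{Notation and Preliminaries}\label{s:prelim}

We write $\|\cdot\|_q$ for the norm of $L^q(\Om)$. On $Q:=\Om\times\Om$ we put
\[
z:=|x-y|,\qquad d\nu:=\frac{dx\,dy}{z^N},\qquad Du(x,y):=\frac{u(x)-u(y)}{z^s}.
\]
Integrals with respect to $\nu$ are over $Q$, or over the indicated subset of $Q$. For $\sigma,\rho>0$ and $0\le h\in L^1(\Om)$, polar coordinates give
\begin{equation}\label{polar}
\int_{z<\rho}z^\sigma\,d\nu\le C_\sigma\rho^\sigma,\qquad
\int_{z\ge\rho}\Big(\frac\rho z\Big)^\sigma\big(h(x)+h(y)\big)\,d\nu\le C_\sigma\|h\|_1 .
\end{equation}
In particular $z^\sigma\in L^1(\nu)$. If $\varphi\in\mathcal D(\Om)$, then $|D\varphi|\le Cz^{1-s}$, so $D\varphi\in L^1(\nu)\cap L^\infty(\nu)$.

\subsection{The fractional order Sobolev spaces}

For $0<t<1$ and $2\le q<\infty$, the reflexive space $W^{t,q}(\Om)$ is normed by $\|u\|_q+[u]_{t,q}$, where
\[
[u]_{t,q}^q:=\int_\Om\int_\Om\frac{|u(x)-u(y)|^q}{|x-y|^{N+tq}}\,dx\,dy=\int z^{q(s-t)}|Du|^q\,d\nu .
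\]
The closure of $\mathcal D(\Om)$ in it is $W_0^{t,q}(\Om)$. Jensen's inequality, applied to $u$ minus its mean, gives
\begin{equation}\label{poinc}
\|u\|_q\le C\big([u]_{t,q}+\|u\|_2\big)\qquad\text{for }u\in L^2(\Om).
\end{equation}
We use two standard facts about bounded Lipschitz sets.
\begin{enumerate}
\item The embedding $W^{t,q}(\Om)\hookrightarrow L^q(\Om)$ is compact \cite[Theorem 7.1]{NPV}.
\item $C^\infty(\bOm)$ is dense in $W^{t,q}(\Om)$. If $t>1/q$, restriction to $\partial\Om$ extends to a bounded trace operator $W^{t,q}(\Om)\to L^q(\partial\Om)$ whose kernel is $W_0^{t,q}(\Om)$ \cite[Theorems 1.4.2.1 and 1.5.1.2, Corollary 1.5.1.6]{Gr}.
\end{enumerate}
Let $\frac12<t<s$. Since $r^2\le1+|r|^q$ and $z^{2(s-t)}$ is bounded and $\nu$-integrable, $W^{s,q}(\Om)$ embeds continuously in $W^{t,2}(\Om)$. The two trace operators agree on $C^\infty(\bOm)$, hence on $W^{s,q}(\Om)$. Therefore
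\begin{equation}\label{trace}
W_0^{s,q}(\Om)=W^{s,q}(\Om)\cap W_0^{t,2}(\Om).
\end{equation}

\subsection{Functions of bounded variation}

A sequence converges weakly$^\star$ in $BV(\Om)$ exactly when it is bounded in $BV(\Om)$ and converges in $L^1(\Om)$. Every bounded sequence has such a subsequence, and $\kappa\mapsto\int_\Om|\nabla\kappa|$ is lower semicontinuous under $L^1$ convergence \cite[Section 3.1]{AFP}.

\section{The main results}\label{s:main}

The hypotheses on $\Om,p,s,f,\xi$ from the introduction remain in force, together with the following.

\begin{assumption}\label{ass}
The bounds $\xi_1,\xi_2\in L^\infty(\Om)$ satisfy $0<\alpha\le\xi_1\le\xi_2\le\beta$ for constants $\alpha,\beta$, and
\[
\Aad:=\big\{\kappa\in BV(\Om):\ \xi_1\le\kappa\le\xi_2\text{ a.e. in }\Om,\ \ \kappa(x)=\kappa(-x)\text{ a.e. in }\Om\cap(-\Om)\big\}
\]
is nonempty. Its elements are extended to even measurable functions on $\RR^N$ in such a way that
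\begin{enumerate}
\item $\alpha\le\kappa(x-y)\le\beta$ a.e.\ in $Q$;
\item if $\kappa_k\to\kappa$ a.e.\ in $\Om$, then $\kappa_k(x-y)\to\kappa(x-y)$ a.e.\ in $Q$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem-kernel}
In \cite{AW} the control is an even function on $\RR^N$ which is constrained only on $\Om$, although $x-y$ need not lie in $\Om$. Properties (a), (b) and $\Aad\ne\emptyset$ are used there tacitly; see \cite[Section 4.2 and the proof of Proposition 5.4]{AW}. Both (a) and (b) hold if, for example, $\kappa$ is extended to $-\Om$ by reflection, and elsewhere by a fixed even measurable function with values in $[\alpha,\beta]$.
\end{remark}

The set $\Aad$ is closed under weak$^\star$ convergence. We write $K_\kappa(x,y):=\frac12C_{N,p,s}\,\kappa(x-y)$. These kernels lie between two fixed positive constants.

\subsection{The optimal control problem}

Let $a_\star(r):=|r|^{p-2}r$ and $V_\star:=W_0^{s,p}(\Om)$. A weak solution of \eqref{state} is a solution, for $\lambda=\star$, of
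\begin{equation}\label{weak}
u\in V_\lambda,\qquad \int K_\kappa\,a_\lambda(Du)\,Dv\,d\nu=\int_\Om(f-u)v\,dx\quad\text{for all }v\in V_\lambda .
\end{equation}
The \textbf{OCP} is to minimize \eqref{cost} over all such pairs $(\kappa,u)$ with $\kappa\in\Aad$.

\begin{theorem}\label{T1}
Under Assumption \ref{ass}, the \textbf{OCP} has a solution.
\end{theorem}

\subsection{The regularized optimal control problem}

For each integer $n\ge1$, let $\mathcal F_n\in C^1([0,\infty))$ satisfy $\mathcal F_n(\tau)=\tau$ for $\tau\le n^2$, $\mathcal F_n(\tau)=n^2+1$ for $\tau>n^2+1$, and $\tau\le\mathcal F_n(\tau)\le\tau+\delta$ in between, with $\delta\in(0,1)$. For $\ep>0$ put
\[
a_{\ep,n}(r):=\big(\ep+\mathcal F_n(r^2)\big)^{\frac{p-2}2}r,\qquad V_{\ep,n}:=W_0^{s,2}(\Om).
\]
The \textbf{ROCP} is to minimize \eqref{cost} subject to $\kappa\in\Aad$ and to \eqref{weak} with $\lambda=(\ep,n)$.

\begin{theorem}\label{T2}
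Under Assumption \ref{ass}, the \textbf{ROCP} has a solution for all $\ep>0$ and $n\in\NN$.
\end{theorem}

\begin{theorem}\label{T3}
Let Assumption \ref{ass} hold, let $p\in[2,\infty)$ and let $\frac12<t\le s<1$. For each $\ep>0$ and $n\in\NN$ choose any solution $(\kappa^\star_{\ep,n},u^\star_{\ep,n})$ of the \textbf{ROCP}. This family is bounded in $BV(\Om)\times W_0^{t,2}(\Om)$, and each of its {\em(weak$^\star$, weak)} cluster points as $(\ep,n)\to(0,\infty)$ solves the \textbf{OCP}.

If $(\ep_k,n_k)\to(0,\infty)$ and $(\kappa_k,u_k):=(\kappa^\star_{\ep_k,n_k},u^\star_{\ep_k,n_k})$ converges to $(\kappa_\star,u_\star)$ in that topology, then
\begin{align}
&(\kappa_k,u_k)\to(\kappa_\star,u_\star)\quad\text{strongly in }L^1(\Om)\times W_0^{t,2}(\Om),\label{c1}\\
&\int_\Om|\nabla\kappa_k|\to\int_\Om|\nabla\kappa_\star|,\label{c2}\\
&\chi_{\{|Du_k|^2\le n_k^2+1\}}\frac{u_k(x)-u_k(y)}{|x-y|^{\frac Np+s}}\to\frac{u_\star(x)-u_\star(y)}{|x-y|^{\frac Np+s}}\quad\text{strongly in }L^p(Q,dx\,dy),\label{c3}\\
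&\int\kappa_k(x-y)\big(\ep_k+\mathcal F_{n_k}(|Du_k|^2)\big)^{\frac{p-2}2}|Du_k|^2\,d\nu\to\int\kappa_\star(x-y)|Du_\star|^p\,d\nu,\label{c4}\\
&\II(\kappa_k,u_k)\to\II(\kappa_\star,u_\star).\label{c5}
\end{align}
\end{theorem}

\begin{remark}\label{rem-typo}
These are Theorems 3.4, 3.6 and 3.7 of \cite{AW}, and \eqref{c1}--\eqref{c5} are formulas (3.11)--(3.15) there. The topology is metrizable on bounded sets, so nothing is lost by working with sequences. The factor $\kappa_\star$ in \eqref{c4} is missing from \cite[(3.14)]{AW}. This is a misprint: the factor is present in \cite[Lemma 6.3]{AW}, from which that formula is deduced.
\end{remark}

\section{Proof of Theorems \ref{T1} and \ref{T2}}\label{s:exist}

We treat both problems together. The index $\lambda$ is either $\star$, in which case $q:=p$, or a pair $(\ep,n)$, in which case $q:=2$. Thus $V_\lambda=W_0^{s,q}(\Om)$. A solution of \eqref{weak} is called a \textbf{state} for $(\lambda,\kappa)$.

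Each $a_\lambda$ is continuous, and $a_{\ep,n}\to a_\star$ locally uniformly as $(\ep,n)\to(0,\infty)$. The energy density $e_\lambda(r):=r\,a_\lambda(r)$ satisfies
\begin{equation}\label{growth}
c_\lambda|r|^q\le e_\lambda(r)\le C_\lambda|r|^q
\end{equation}
with positive constants depending on $\lambda$. Since $\mathcal F_n(\tau)\ge\min\{\tau,n^2+1\}$, we also have
\begin{equation}\label{lower}
e_\lambda(r)\ge\min\{r^2,|r|^p\},\qquad e_{\ep,n}(r)\ge|r|^p\quad\text{if }r^2\le n^2+1 .
\end{equation}
If $t<s$, or if $t=s$ and $p=2$, it follows that
\begin{equation}\label{dom}
z^{2(s-t)}r^2\le w+Ce_\lambda(r)\quad\text{on }Q,
\end{equation}
with $w\in L^1(\nu)$ and $C$ independent of $\lambda$ and $r$. In the first case use $r^2\le1+e_\lambda(r)$ and take $w=z^{2(s-t)}$. In the second case $e_\lambda(r)=r^2$ and we take $w=0$.

\subsection{The state equations}

\begin{proposition}\label{P}
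For every $\lambda$ and $\kappa\in\Aad$ there is a state. For $\lambda=\star$ it is unique, and we denote it by $u(\kappa)$. Every state satisfies
\begin{equation}\label{apriori}
\|u\|_2\le\|f\|_2,\qquad\int K_\kappa\,e_\lambda(Du)\,d\nu=\int_\Om(f-u)u\,dx\le\|f\|_2^2 .
\end{equation}
If $\frac12<t<s$, or if $t=s$ and $p=2$, the states are bounded in $W_0^{t,2}(\Om)$ uniformly in $\lambda$ and $\kappa$.
\end{proposition}

\begin{proof}
Put $A(r):=\int_0^ra_\lambda\ge0$ and $J(u):=\int K_\kappa A(Du)\,d\nu+\frac12\|u-f\|_2^2$. By \eqref{growth} and \eqref{poinc}, a minimizing sequence for $J$ in $V_\lambda$ is bounded. A subsequence converges weakly in $V_\lambda$ and almost everywhere, and its limit is a minimizer by Fatou's lemma. By \eqref{growth} we may differentiate $J$ under the integral sign, which gives \eqref{weak}.

If $u,u'$ are states for $(\star,\kappa)$, test both equations with $u-u'$ and subtract. As $a_\star$ is increasing, $\|u-u'\|_2^2\le0$. Taking $v=u$ in \eqref{weak} gives \eqref{apriori}, and the last assertion then follows from \eqref{dom}.
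\end{proof}

The next lemma is the main step.

\begin{lemma}[\bf Passage to the limit]\label{L}
Suppose that either $\lambda_k=\lambda$ for all $k$, or $\lambda_k=(\ep_k,n_k)\to(0,\infty)$ and $\lambda=\star$. Let $\kappa_k,\kappa\in\Aad$ with $\kappa_k\to\kappa$ in $L^1(\Om)$, and let $u_k$ be a state for $(\lambda_k,\kappa_k)$. Then a subsequence of $(u_k)$ converges in $L^2(\Om)$ to a state for $(\lambda,\kappa)$. If $\lambda=\star$, the whole sequence converges in $L^2(\Om)$ to $u(\kappa)$.
\end{lemma}

\begin{proof}
Fix $t\in(\frac12,s)$. By Proposition \ref{P} and compactness, along a subsequence $u_k\to u$ weakly in $W_0^{t,2}(\Om)$, strongly in $L^2(\Om)$ and a.e., while $\kappa_k\to\kappa$ a.e. Hence
\begin{equation}\label{ae}
K_{\kappa_k}\to K_\kappa,\qquad Du_k\to Du,\qquad a_{\lambda_k}(Du_k)\to a_\lambda(Du)\qquad\text{a.e. in }Q.
\end{equation}
Let $\varphi\in\mathcal D(\Om)$, $M:=\sup|D\varphi|$ and $L:=\sup_k\sup_{|r|\le M}|a_{\lambda_k}(r)|<\infty$. Since $a_{\lambda_k}(r)$ has the sign of $r$,
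\[
a_{\lambda_k}(Du_k)\,(Du_k-D\varphi)\ge-L|D\varphi|\in L^1(\nu).
\]
Indeed, the left side is nonnegative where $|Du_k|>M$, and elsewhere $|a_{\lambda_k}(Du_k)|\le L$. Test the equation for $u_k$ with $u_k-\varphi$. Fatou's lemma yields
\begin{equation}\label{fatou}
\int K_\kappa\,a_\lambda(Du)\,(Du-D\varphi)\,d\nu\le\int_\Om(f-u)(u-\varphi)\,dx .
\end{equation}

With $\varphi=0$ this gives $Du\in L^q(\nu)$, so $u\in V_\lambda$ by \eqref{poinc} and \eqref{trace}. Therefore
\[
\ell(v):=\int K_\kappa\,a_\lambda(Du)\,Dv\,d\nu-\int_\Om(f-u)v\,dx
\]
is a bounded linear functional on $V_\lambda$, and \eqref{fatou} says that $\ell(\varphi)\ge\ell(u)$ for all $\varphi\in\mathcal D(\Om)$. A linear functional which is bounded below on a vector space vanishes there. By density $\ell=0$ on $V_\lambda$, so $u$ is a state. If $\lambda=\star$, the argument applies to every subsequence and the limit is always $u(\kappa)$.
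\end{proof}

\subsection{The optimal control problems}

\begin{proof}[\bf Proof of Theorems \ref{T1} and \ref{T2}]
Fix $\lambda$. Admissible pairs exist by Proposition \ref{P}, so there is a minimizing sequence $(\kappa_k,u_k)$. The box constraints and the cost bound $(\kappa_k)$ in $BV(\Om)$. Along a subsequence, $\kappa_k\to\kappa\in\Aad$ in $L^1(\Om)$ and, by Lemma \ref{L}, $u_k$ converges in $L^2(\Om)$ to a state $u$ for $(\lambda,\kappa)$. Then $\II(\kappa,u)\le\liminf\II(\kappa_k,u_k)$, so $(\kappa,u)$ is optimal.
\end{proof}

\section{Proof of Theorem \ref{T3} for $t<s$ or $p=2$}\label{s:conv}

\textbf{Step 1: Boundedness.} Fix $\kappa_0\in\Aad$. By optimality and \eqref{apriori},
\[
\int_\Om|\nabla\kappa^\star_{\ep,n}|\le\frac12\big(\|f\|_2+\|\xi\|_2\big)^2+\int_\Om|\nabla\kappa_0| .
\]
With the box constraints, this bounds the controls in $BV(\Om)$. Proposition \ref{P} bounds the states.

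\medskip\noindent
\textbf{Step 2: Optimality.} Let $(\kappa_k,u_k)$ converge to $(\kappa_\star,u_\star)$ as in the theorem, and put $\lambda_k:=(\ep_k,n_k)$. Then $\kappa_k\to\kappa_\star\in\Aad$ in $L^1(\Om)$. By Lemma \ref{L}, $u_\star=u(\kappa_\star)$ and $u_k\to u_\star$ in $L^2(\Om)$. Given $\kappa\in\Aad$, choose states $v_k$ for $(\lambda_k,\kappa)$. The same lemma gives $v_k\to u(\kappa)$ in $L^2(\Om)$, whence
\[
\II(\kappa_\star,u_\star)\le\liminf_k\II(\kappa_k,u_k)\le\limsup_k\II(\kappa_k,u_k)\le\lim_k\II(\kappa,v_k)=\II(\kappa,u(\kappa)).
\]
Thus $(\kappa_\star,u_\star)$ solves the \textbf{OCP}. The choice $\kappa=\kappa_\star$ gives \eqref{c5}, and subtracting the convergent terms $\frac12\|u_k-\xi\|_2^2$ gives \eqref{c2}.

\medskip\noindent
\textbf{Step 3: Strong convergence.} The identity in \eqref{apriori} gives
\[
\int K_{\kappa_k}e_{\lambda_k}(Du_k)\,d\nu=\int_\Om(f-u_k)u_k\,dx\to\int_\Om(f-u_\star)u_\star\,dx=\int K_{\kappa_\star}|Du_\star|^p\,d\nu ,
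\]
which is \eqref{c4}. Both \eqref{c1} and \eqref{c3} follow once we show that $\int h_k\,d\nu\to0$, where
\[
h_k:=z^{2(s-t)}|Du_k-Du_\star|^2+\big|\chi_{\{|Du_k|^2\le n_k^2+1\}}Du_k-Du_\star\big|^p .
\]
It suffices to show this along a subsequence of any given subsequence, so we may assume \eqref{ae}, with limit $(\kappa_\star,u_\star)$. Then $h_k\to0$ a.e., because $n_k\to\infty$. By \eqref{lower} and \eqref{dom},
\[
0\le h_k\le g_k:=C\big(w+K_{\kappa_k}e_{\lambda_k}(Du_k)+K_{\kappa_\star}|Du_\star|^p\big).
\]
The functions $g_k$ converge a.e.\ to some $g\in L^1(\nu)$, and $\int g_k\,d\nu\to\int g\,d\nu$ by \eqref{c4}. Fatou's lemma applied to $g_k-h_k$ gives $\int h_k\,d\nu\to0$. \qed

\section{Proof of Theorem \ref{T3} for $t=s$ and $p>2$}\label{s:end}

This section is needed only for the case left open in \cite{AW}. We show that the $W^{s,2}$ seminorms of the states cannot concentrate near the diagonal. Constants denoted by $C$, $C_1$, $C_2$ and $c$ are independent of $\ep$, $n$, $\kappa$, $u$ and $\rho$.

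\begin{proposition}\label{E}
There is $\theta>0$ such that, for all $\ep>0$, $n\in\NN$ and $\kappa\in\Aad$, every state $u$ for $((\ep,n),\kappa)$ satisfies
\[
\int_{z<\rho}|Du|^2\,d\nu\le C\rho^{2\theta/p},\qquad0<\rho\le1 .
\]
\end{proposition}

Fix $(\ep,n)$ and write $a=a_{\ep,n}$ and $e=e_{\ep,n}$. In order to use Jensen's inequality, we compare $e$ with the even convex function
\[
\Phi(r):=\int_0^{|r|}\big(\ep+\min\{\tau^2,n^2+1\}\big)^{\frac{p-2}2}\tau\,d\tau .
\]
A change of variables gives
\begin{equation}\label{scale}
\sigma^p\Phi(r)\le\Phi(\sigma r)\le\sigma^2\Phi(r),\qquad0<\sigma\le1,
\end{equation}
and hence $\Phi(r+r')\le2^p(\Phi(r)+\Phi(r'))$. The value $\mathcal F_n(\tau)$ lies between $\min\{\tau,n^2+1\}$ and twice this number, so $\Phi'(|r|)\le|a(r)|\le C\Phi'(|r|)$. By convexity,
\begin{equation}\label{young}
\Phi(r)\le e(r),\qquad|a(r)r'|\le C\Phi(|r|+|r'|)\le C\big(\Phi(r)+\Phi(r')\big).
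\end{equation}
In particular $e\le C\Phi$. Replacing $r'$ by $r'/\sigma$ with a small fixed $\sigma$, we obtain
\begin{equation}\label{coerc}
a(r)(r-r')\ge\tfrac12\Phi(r)-C\Phi(r').
\end{equation}

Let $\gamma:=s-\frac12$ and $S_\rho:=\{x\in\Om:\operatorname{dist}(x,\partial\Om)<\rho\}$. For $u\in W_0^{s,2}(\Om)$ put $d\mu:=\Phi(Du)\,d\nu$ and
\begin{gather*}
W(\rho):=\int\min\Big\{\frac z\rho,\frac\rho z\Big\}^\gamma d\mu,\qquad
m(\rho):=\int_{S_\rho}\Phi\Big(\frac u{\rho^s}\Big)dx,\\
\omega(\rho):=\rho^{-N}\iint_{Q\cap\{z<2\rho\}}\Phi\Big(\frac{u(x)-u(y)}{\rho^s}\Big)dx\,dy .
\end{gather*}
The quantity $W(\rho)$ measures the energy carried by pairs at distance comparable to $\rho$.

\begin{lemma}\label{H}
There is $\rho_0\in(0,1]$, depending only on $\Om$, such that $\omega(\rho)+m(\rho)\le CW(\rho)$ for all $u\in W_0^{s,2}(\Om)$ and $0<\rho\le\rho_0$.
\end{lemma}

\begin{proof}
For fixed $\ep,n,\rho$ all three quantities are continuous on $W^{s,2}(\Om)$, since $\Phi'$ has linear growth. We may thus assume $u\in\mathcal D(\Om)$. Let $G(\rho):=\int_{z<2\rho}z^\gamma\,d\mu$. By \eqref{scale} and $\gamma\le N$,
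\begin{equation}\label{omega}
\omega(\rho)\le C\int_{z<2\rho}(z/\rho)^N\,d\mu\le C\rho^{-\gamma}G(\rho)\le CW(\rho).
\end{equation}

There are $c>0$ and $\rho_0\in(0,1]$ such that
\[
|B(x,2\rho)\cap S_{\sigma\rho}|\ge c\sigma\rho^N\qquad\text{for }x\in S_\rho,\ \rho\le\rho_0,\ 0<\sigma\le1 .
\]
Indeed, in a Lipschitz chart at a boundary point nearest to $x$, this set contains a layer above the graph whose width is comparable to $\rho$ and whose height is comparable to $\sigma\rho$. By \eqref{scale},
\[
\Phi\Big(\frac{u(x)}{\rho^s}\Big)\le2^p\sigma^{2s}\Phi\Big(\frac{u(y)}{(\sigma\rho)^s}\Big)+2^p\Phi\Big(\frac{u(x)-u(y)}{\rho^s}\Big).
\]
Average over $y\in B(x,2\rho)\cap S_{\sigma\rho}$ and integrate over $x\in S_\rho$. Fubini's theorem gives
\[
m(\rho)\le C_1\sigma^{2s-1}m(\sigma\rho)+C_1\sigma^{-1}\omega(\rho),
\]
with $C_1$ independent of $\sigma$. Fix $\sigma<1$ with $C_1\sigma^\gamma\le\frac12$. As $2s-1=2\gamma$, \eqref{omega} yields
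\[
\rho^\gamma m(\rho)\le\tfrac12(\sigma\rho)^\gamma m(\sigma\rho)+CG(\rho).
\]
The function $G$ is nondecreasing and $m$ vanishes near $0$. Iteration gives $\rho^\gamma m(\rho)\le2CG(\rho)$, and \eqref{omega} completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{E}]
Let $u$ be a state. By \eqref{apriori} and \eqref{young}, $\mu(Q)\le C$.

\medskip\noindent
\textbf{Step 1.} We claim that
\begin{equation}\label{hole}
\mu(\{z<\rho\})\le C_2\big(W(\rho)+\min\{\rho,1\}^s\big)\qquad\text{for all }\rho>0 .
\end{equation}
For $\rho>\rho_0/3$ this follows from $\mu(Q)\le C$, so let $\rho\le\rho_0/3$. With a standard mollifier $\eta_\rho$ supported in $B(0,\rho)$, put $v:=\eta_\rho*(u\chi_{\Om\setminus S_{2\rho}})\in\mathcal D(\Om)$ and
\[
g(x):=\rho^{-s}|u(x)|\chi_{S_{3\rho}}(x)+\rho^{-s-N}\int_{\Om\cap B(x,\rho)}|u(x)-u(y)|\,dy,\qquad x\in\Om .
\]
Then
\begin{equation}\label{moll}
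|u-v|+\rho|\nabla v|\le C\rho^sg\quad\text{in }\Om .
\end{equation}
Outside $S_{3\rho}$ this follows from $\int\eta_\rho=1$ and $\int\nabla\eta_\rho=0$. In $S_{3\rho}$ it follows from $|u(y)|\le|u(x)|+|u(x)-u(y)|$. By Jensen's inequality and Lemma \ref{H},
\[
H:=\int_\Om\Phi(g)\,dx\le C\big(m(3\rho)+\omega(\rho)\big)\le CW(\rho),
\]
where we used $W(3\rho)\le3^\gamma W(\rho)$.

Test \eqref{weak} with $u-v$ and apply \eqref{coerc} on $\{z<\rho\}$. Since $\|f-u\|_2\le2\|f\|_2$,
\[
\mu(\{z<\rho\})\le C\Big(\int_{z<\rho}\Phi(Dv)\,d\nu+\int_{z\ge\rho}|a(Du)|\,|D(u-v)|\,d\nu+\|u-v\|_2\Big).
\]
For the first term, note that $|Dv(y+h,y)|\le|h|^{1-s}\int_0^1|\nabla v(y+\tau h)|\,d\tau$. By \eqref{scale}, Jensen's inequality and \eqref{moll}, this term is at most
\[
\int_{|h|<\rho}\Big(\frac{|h|}\rho\Big)^{2(1-s)}\frac{dh}{|h|^N}\ \int_{\RR^N}\Phi\big(\rho^{1-s}|\nabla v|\big)\,dy\le CH .
\]
For the second, \eqref{moll} gives $|D(u-v)|\le C(\rho/z)^s(g(x)+g(y))$. By \eqref{young}, \eqref{polar} and $\gamma\le s$, this term is at most
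\[
C\int_{z\ge\rho}\Big(\frac\rho z\Big)^s\big(\Phi(Du)+\Phi(g(x))+\Phi(g(y))\big)\,d\nu\le C\big(W(\rho)+H\big).
\]
Finally $g^2\le1+C\Phi(g)$ by \eqref{lower}, so $\|u-v\|_2\le C\rho^s(1+H)$. This proves \eqref{hole}.

\medskip\noindent
\textbf{Step 2.} Let $0<\theta\le\gamma/2$ and $\tau>0$, and put $X_\tau:=\int\max\{z,\tau\}^{-\theta}d\mu<\infty$. The integral
\[
\int_\tau^\infty\min\Big\{\frac z\rho,\frac\rho z\Big\}^\gamma\frac{d\rho}{\rho^{1+\theta}}
\]
is bounded both by $\big(\frac1{\gamma-\theta}+\frac1{\gamma+\theta}\big)z^{-\theta}$ and by $\frac2\gamma\tau^{-\theta}$, hence by $\frac3\gamma\max\{z,\tau\}^{-\theta}$. Integrating \eqref{hole} against $\rho^{-1-\theta}d\rho$ over $(\tau,\infty)$ therefore gives
\[
\frac1\theta X_\tau\le\frac{3C_2}\gamma X_\tau+C_2\Big(\frac1{s-\theta}+\frac1\theta\Big).
\]
Take $\theta:=\min\{\gamma/2,\gamma/(6C_2)\}$, absorb the first term on the right, and let $\tau\to0$. We obtain
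\begin{equation}\label{gain}
\int z^{-\theta}e(Du)\,d\nu\le C\int z^{-\theta}\,d\mu\le C .
\end{equation}
By \eqref{lower}, $r^2\le\sigma^2(1+\sigma^{-p}e(r))$ for $0<\sigma\le1$. Choose $r=Du$ and $\sigma=z^{\theta/p}$, and integrate over $\{z<\rho\}$. The proposition follows from \eqref{polar} and \eqref{gain}.
\end{proof}

\begin{proof}[\bf End of the proof of Theorem \ref{T3}]
Proposition \ref{E} with $\rho=1$, together with \eqref{polar} and \eqref{apriori}, bounds the regularized states in $W_0^{s,2}(\Om)$. Weak convergence in this space implies weak convergence in $W_0^{t',2}(\Om)$ for $\frac12<t'<s$. So Section \ref{s:conv} gives all the remaining assertions except strong convergence in $W_0^{s,2}(\Om)$. For $0<\rho\le1$, Proposition \ref{E} and \eqref{polar} give
\[
[u_k-u_j]_{s,2}^2\le C\rho^{2\theta/p}+C\rho^{-2s}\|u_k-u_j\|_2^2 .
\]
Let $j,k\to\infty$ and then $\rho\to0$. Since $u_k\to u_\star$ in $L^2(\Om)$, the sequence is Cauchy in $W_0^{s,2}(\Om)$, with limit $u_\star$.
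\end{proof}

\section{The fractional $p$-Laplacian for $0<s<1$}\label{s:full}

Now let the integral in \eqref{state} run over $\RR^N$, with $u=0$ outside $\Om$. In all definitions, replace $Q$ by $(\RR^N\times\RR^N)\setminus(\Om^c\times\Om^c)$ and $W_0^{t,q}(\Om)$ by
\[
W_0^{t,q}(\bOm):=\{u\in W^{t,q}(\RR^N):u=0\text{ a.e. in }\RR^N\setminus\Om\}.
\]
Since $\Om$ is bounded and Lipschitz, $\mathcal D(\Om)$ is dense in this space \cite[Theorem 6]{FSV}.

\begin{theorem}
With these replacements, and with Assumption \ref{ass} imposed on the new set $Q$, Theorems \ref{T1}, \ref{T2} and \ref{T3} hold for $p\in[2,\infty)$ and $0<t\le s<1$.
\end{theorem}

\begin{proof}
The estimates \eqref{polar} remain true with $h$ extended by zero. Compactness and \eqref{poinc} follow by restriction to $\Om$. The proofs above apply with the following four changes.
\begin{enumerate}
\item For $\varphi\in\mathcal D(\Om)$, we get $D\varphi\in L^1(\nu)\cap L^\infty(\nu)$ from \eqref{polar}, using $|D\varphi|\le Cz^{1-s}$ for $z<1$ and $|D\varphi|\le z^{-s}(|\varphi(x)|+|\varphi(y)|)$ for $z\ge1$.
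\item Inequality \eqref{dom}, the function $w$ and the first summand of $h_k$ are restricted to $\{z<1\}$. By \eqref{polar}, the set $\{z\ge1\}$ contributes at most $C\|v\|_2^2$ to $[v]_{t,2}^2$. We use this with $v=u$ in Proposition \ref{P} and with $v=u_k-u_\star$ in Section \ref{s:conv}.
\item In Lemma \ref{L} take any $t\in(0,s)$. The limit vanishes outside $\Om$, so $Du\in L^q(\nu)$ and \eqref{poinc} give $u\in V_\lambda$ without \eqref{trace}.
\item In Section \ref{s:end} take $\gamma:=s/2$ and extend $g$ by zero. For $x\in S_\rho$ and small $\rho$, the set $B(x,2\rho)\setminus\Om$ has measure at least $c\rho^N$, and $u$ vanishes on it. Hence $m(\rho)\le C\omega(\rho)$, and Lemma \ref{H} follows from \eqref{omega}.\qedhere
\end{enumerate}
\end{proof}

\end{document}
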